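# Limits of Conformal Prediction with a Noisy Reference Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-cost sensors are calibrated against reference instruments, which have errors of their own. Choi (2026) adapts conformal intervals to an unlabeled population by assuming that the sensor is stable given the recorded reference value. We determine what can be guaranteed when stability holds only given the underlying physical state. We assume that the two instruments are independent given that state, that the sensor mechanism is injective, and that marginal matching reproduces the target sensor distribution exactly.

For regular source distributions, we characterize the closure of the set of compatible targets and derive the exact worst-case coverage of every prediction set. In Choi's Gaussian location model with a nonzero shift, validity for all unbiased references with mean squared error at most $\sigma^2$ costs an excess length of order $\sigma^{4/3}$ as $\sigma\to0$. The lower bound holds at all sample sizes, and its order is attained when the observable distributions are known. We find the constant exactly for large shifts and within a factor $2^{1/3}$ otherwise. Under a sufficiently large fixed bound on the sensor densities, the exponent becomes $2$. When the reference and the matched density ratio are monotone, the true predictive distribution lies between the covariate-shift and stable-measurement predictions.

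## 1 Introduction

A sensor that behaves identically in two populations carries information about how those populations differ. In air-quality monitoring, a source sample pairs a sensor reading $Z$ with the value $Y$ reported by a reference analyzer, while the target sample contains only $Z$. Choi (2026) assumes that the distribution of $Z$ given $Y$ and context is the same in both populations. An injective sensor mechanism then identifies the target distribution through marginal matching. In the Gaussian location model, $m$ unlabeled readings give intervals of oracle length with a coverage gap of order $1/m$.

Physically, both instruments respond to an unobserved state $T$, such as the true concentration. If the distribution of $T$ changes, so can that of $Z$ given $Y$, although neither instrument has changed. Choi points out this limitation without quantifying it. We ask how much of the guarantee survives when stability and injectivity hold for $T$, and when the model stated for $Y$ still fits the target readings perfectly. The quantity to be predicted remains the recorded value $Y$.

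The linear precedent is the errors-in-variables bound of Frisch (1934), which places a slope between the direct and reverse regressions. Our setting is also a form of latent shift, where point identification has been obtained from additional concept variables or several source domains (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026). Neither is available here. Ghassami et al. (2023) give proxy bounds that dispense with injectivity, whereas we ask exactly what injectivity contributes. D'Haultfœuille (2010) gives identification and monotonicity bounds under outcome-dependent selection. Einbinder et al. (2024) study a different effect of label noise, namely the coverage of clean labels after calibration on noisy ones.

Several tools come from earlier work. Our first identity is the bridge-function argument of Miao et al. (2018). Step-function approximation and genericity in completeness problems appear in Canay et al. (2013) and Andrews (2017). We reduce worst-case coverage to the disclosure problem of Rayo and Segal (2010), and then use concavification and its dual (Kamenica and Gentzkow, 2011; Dworczak and Kolotilin, 2019). The monotone bound uses an association argument related to Ogburn and VanderWeele (2013).

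Our results have three parts.

1. **Compatible targets and exact coverage.** For a regular source, every way of concealing information about $Y$ can be approximated by an unbiased reference and an injective sensor, while preserving the observable distributions exactly. This gives the worst-case coverage of any prediction set in terms of a convex quadratic program (Theorems 1 and 2).

2. **Length cost of an accurate reference.** In the Gaussian location model with a nonzero shift, the minimax excess length has order $\sigma^{4/3}$, with an exact constant for large shifts (Theorem 3). It is $\sigma^{2+o(1)}$ under a large fixed bound on the sensor densities (Proposition 1). Both exceed the $O(\sigma^4)$ cost of Gaussian reference errors.

3. **A guarantee for monotone references.** If the reference and the matched ratio are increasing, a covariate-weighted lower bound and a stable-measurement upper bound form a valid interval. In the Gaussian model, monotonicity halves the minimax length for large shifts (Propositions 2 and 3).

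## 2 Reference error and identification

This section defines the model and describes the targets compatible with the observations. A Gaussian example then relates them to covariate shift and stable measurement.

### 2.1 Observed distributions and the noisy-reference model

Context is observed, so we work within one context and omit it from the notation. Let $P$ be the source distribution of $(Y,Z)\in\mathbb R\times\mathbb R^d$. Let $Q_Z$ be the target sensor distribution, with $r=dQ_Z/dP_Z$. Unmarked expectations refer to the source. We assume throughout that marginal matching has an exact solution, that is, a function $b\ge0$ with
$$
\mathbb E\{b(Y)\mid Z\}=r(Z).\tag{1}
$$
Stable measurement proposes the target $Q^{\rm sm}=b(Y)P$. Covariate shift proposes $Q^{\rm cov}=r(Z)P$.

**Definition 1 (Noisy-reference model).** A noisy-reference model consists of a state $T$ in a standard Borel space, jointly distributed with $(Y,Z)\sim P$, and a density ratio $\omega(T)\ge0$, such that

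- (i) $Y$ and $Z$ are independent given $T$;
- (ii) if $g(T)$ is integrable and $\mathbb E\{g(T)\mid Z\}=0$, then $g(T)=0$ almost surely;
- (iii) $\mathbb E\{\omega(T)\mid Z\}=r(Z)$.

Its target $Q$ is the distribution of $(Y,Z)$ after reweighting by $\omega(T)$. Write $\mathcal Q$ for the set of these targets.

Reweighting by a function of $T$ leaves both instruments unchanged. Condition (ii) is the injectivity requirement of Choi's Lemma 1, applied to all state distributions dominated by the source. All these models generate the same source pairs and target readings, so no sample size distinguishes them.

Exact matching arises naturally. Suppose that $Y=T+\eta$ with independent error, that $\omega(T)\propto e^{\beta T}$, and that $\mathbb Ee^{\beta\eta}<\infty$. Then $b(y)\propto e^{\beta y}$ solves (1), whatever the error distribution.

### 2.2 What exact matching identifies

A *signal* is a random element $S$ of a standard Borel space, jointly distributed with $(Y,Z)\sim P$. It need not satisfy any independence or injectivity condition. Define a distribution $Q^S$ and an error level $e(S)$ by
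$$
\mathbb E_{Q^S}f=\mathbb E\big[\mathbb E\{b(Y)\mid Z,S\}\,f(Y,Z)\big],\qquad e(S)=\mathbb E\operatorname{Var}(Y\mid Z,S).
$$
The sensor marginal of $Q^S$ is $Q_Z$. For bounded $f$,
$$
\mathbb E_{Q^{\rm sm}}f-\mathbb E_{Q^S}f=\mathbb E\operatorname{Cov}\{b(Y),f(Y,Z)\mid Z,S\}.\tag{2}
$$

Call $P$ *regular* if it has a Lebesgue density $p(y,z)=p_Y(y)k(z\mid y)$, where $k$ is positive, bounded and jointly continuous, if $\mathbb EY^2<\infty$, and if (ii) holds for $T=Y$.

**Theorem 1 (Compatible targets).** Assume (1).

(a) In every noisy-reference model, $\omega(T)=\mathbb E\{b(Y)\mid T\}$ and $Q=Q^T$.

(b) Suppose that $P$ is regular. For every signal $S$ and $\epsilon>0$, there is a noisy-reference model with real $T$ such that
$$
\mathbb E(Y\mid T)=T,\qquad \mathbb E(Y-T)^2\le e(S)+\epsilon,\qquad d_{\rm TV}(Q,Q^S)\le\epsilon.
$$
Hence $\mathcal Q$ and the set of all $Q^S$ have the same total-variation closure.

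*Proof of (a).* By (i), $\mathbb E(b\mid T)=\mathbb E(b\mid T,Z)$. Its conditional expectation given $Z$ is $r(Z)$, as is that of $\omega(T)$. Condition (ii) makes the two functions equal. ∎

Part (b) is proved in Appendix A.1. Its role is to turn any signal into a family of admissible counterexamples.

Exactness in (1) is a modeling assumption, and an approximate fit cannot replace it. In the construction for (b), let $S$ record the cell of $Y$ in a fine grid. Then $T$ locates $(Y,Z)$ arbitrarily accurately with probability close to one. For any density ratio $w(Y,Z)$, the choice $\omega=\mathbb E(w\mid T)$ therefore gives a target arbitrarily close to $wP$. Our guarantees use exactness, while our lower bounds hold even when it is granted.

### 2.3 A Gaussian example

In Choi's location model, the source has $Y\sim\mathcal N(0,1)$ and $Z\mid Y\sim\mathcal N(\lambda Y,\tau^2)$, with $\lambda\ne0$ and $\tau>0$. The target readings follow $\mathcal N(\lambda\mu,\lambda^2+\tau^2)$. This source is regular, and $b(y)=e^{\mu y-\mu^2/2}$. We take $\mu>0$, since negative shifts follow by symmetry. Put
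$$
\kappa=\frac{\lambda^2}{\tau^2},\qquad v=\frac1{1+\kappa},\qquad \theta=\mu\sqrt v,\qquad R=\frac{Y-\mathbb E(Y\mid Z)}{\sqrt v}.
$$
Under $P$, the residual $R$ is standard normal and independent of $Z$. Direct calculation gives
$$
b(Y)=r(Z)B(R),\qquad B(x)=e^{\theta x-\theta^2/2},\qquad \mathbb E\,r(Z)^3=e^{3\kappa\theta^2}.\tag{3}
$$
Given $Z$, the residual is $\mathcal N(0,1)$ under $Q^{\rm cov}$ and $\mathcal N(\theta,1)$ under $Q^{\rm sm}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The stable-measurement oracle interval is $|R-\theta|\le z_\alpha$, with length $L_0=2z_\alpha\sqrt v$.

For $t\in[0,1]$, take standard normal variables $N_1,N_2$, independent of each other and of $Z$, and set
$$
T=\mathbb E(Y\mid Z)+\sqrt{tv}\,N_1,\qquad Y=T+\sqrt{(1-t)v}\,N_2,\qquad \omega(T)\propto e^{\mu T}.\tag{4}
$$
This is a noisy-reference model, and its target has $R\mid Z\sim\mathcal N(t\theta,1)$. The two competing corrections in Choi's Section 2.4 are thus the endpoints of Frisch's interval. Within (4), an error variance $\sigma^2$ moves the predictive mean by $O(\sigma^2)$. The symmetric oracle interval then loses only $O(\sigma^4)$ coverage.

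## 3 Coverage and interval length under reference error

We first evaluate a given prediction set over all compatible targets. We then bound the length of every valid procedure, and finally consider monotone references.

### 3.1 Exact worst-case coverage

Fix a measurable prediction set $\mathcal C(z)$. By (2), coverage is lost when the reference confuses a covered outcome of large weight with an uncovered outcome of small weight. Define
$$
\Lambda(\mathcal C)=\inf_u\ \mathbb E\,u(Y,Z)^2,
$$
where the infimum is over measurable $u$ with values in $[0,\infty]$ satisfying
$$
u(y,z)+u(y',z)\ge\sqrt{\{b(y)-b(y')\}_+}\quad\text{whenever }y\in\mathcal C(z),\ y'\notin\mathcal C(z).\tag{5}
$$
This program involves only $P$, $b$ and $\mathcal C$. It has no sensitivity parameter.

**Theorem 2 (Worst-case coverage).** Assume (1). Every $Q\in\mathcal Q$ satisfies
$$
Q\{Y\in\mathcal C(Z)\}\ge Q^{\rm sm}\{Y\in\mathcal C(Z)\}-\Lambda(\mathcal C).
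$$
If $P$ is regular, the right side equals the infimum over $\mathcal Q$. This remains true when only real states and unbiased references are allowed.

A scalar minimization at each input determines the loss within a factor of two. Appendix A.2 shows that $\Gamma/2\le\Lambda\le\Gamma$, where
$$
\Gamma=\inf_{t:\mathbb R^d\to[0,\infty]}\mathbb E\big[\{b(Y)-t(Z)\}_+\mathbf 1_{Y\in\mathcal C(Z)}+\{t(Z)-b(Y)\}_+\mathbf 1_{Y\notin\mathcal C(Z)}\big].\tag{6}
$$

Sets of the form $\{y:b(y)\le t(z)\}$ lose nothing. Conversely, if $\Lambda=0$, some feasible sequence tends to zero almost surely. Then (5) forces $b(y)\le b(y')$ for almost all covered $y$ and uncovered $y'$ at the same input. In the Gaussian example, upper prediction bounds therefore keep their coverage under every compatible reference. Every bounded interval with positive coverage loses some.

### 3.2 Length cost of an accurate reference

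We allow any randomized procedure based on any number of source pairs and target readings, independent of the test pair. It may also know $P$ and $Q_Z$. Its inclusion probability
$$
\psi(y,z)=\mathbb P\{y\in\widehat{\mathcal C}(z)\}
$$
is the same in every compatible model. Its coverage is $\mathbb E_Q\psi$, and its expected length is $\mathbb E_{Q_Z}\int\psi(y,Z)\,dy$. Conversely, any measurable $\psi$ with values in $[0,1]$ is realized by $\{y:\psi(y,z)>U\}$ with $U$ uniform.

For $\mathcal Q'\subseteq\mathcal Q$, let $L(\mathcal Q')$ be the infimum of expected length subject to coverage at least $1-\alpha$ throughout $\mathcal Q'$. Let $\mathcal Q_\sigma$ contain the targets of models with real $T$, $\mathbb E(Y\mid T)=T$ and $\mathbb E(Y-T)^2\le\sigma^2$.

**Theorem 3 (Minimax length for an accurate reference).** In the Gaussian model of Section 2.3, fix $0<\alpha<1$, $\kappa>0$ and $\theta>0$. Put
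$$
A=\frac{\sqrt v}{8}\,e^{\kappa\theta^2}\min(\theta,z_\alpha)^{1/3}\left\{\frac{12\,\theta}{v\,\phi(\theta-z_\alpha)}\right\}^{2/3}.
$$
As $\sigma\to0$,
$$
\{A+o(1)\}\sigma^{4/3}\le L(\mathcal Q_\sigma)-L_0\le\{2^{1/3}A+o(1)\}\sigma^{4/3}.
$$
If $\theta\ge z_\alpha$, then $L(\mathcal Q_\sigma)-L_0=\{A+o(1)\}\sigma^{4/3}$. The upper bounds are attained by possibly randomized intervals.

The lower bound uses a reference that confuses outcomes in a window of width $h$ around the lower oracle endpoint. This spends mean squared error of order $h^3$ and removes coverage of order $h^2$.

The proof also shows that every procedure of oracle length has a worst-case coverage gap of at least
$$
\{1+o(1)\}\,\phi(z_\alpha)\,v^{-1/2}A\,\sigma^{4/3}.
$$
At that length, Choi's gap of order $1/m$ is therefore unattainable uniformly over $\mathcal Q_\sigma$ once $m$ is much larger than $\sigma^{-4/3}$.

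The least favorable sensors in this argument are irregular in the state and have sharply concentrated densities. Excluding such concentration changes the exponent. Let $\mathcal Q_{\sigma,K}\subseteq\mathcal Q_\sigma$ impose the further condition that $Z$ given $T$ has a density bounded by $K$.

**Proposition 1 (Bounded sensor densities).** In the setting of Theorem 3, fix a sufficiently large $K$ and any $\eta\in(0,1)$. There are constants $c,C>0$ such that, for all small $\sigma$,
$$
c\,\sigma^2\le L(\mathcal Q_{\sigma,K})-L_0\le C\sigma^{2-\eta}.
$$

### 3.3 Monotone references and large shifts

The accuracy of a reference may be unknown even when its readings are known to increase with the measured quantity. Let $\mathcal Q_{\rm mon}$ contain the targets of models with real $T$ in which $\mathbb P(Y>y\mid T=t)$ is nondecreasing in $t$ for every $y$. No further condition is placed on the sensor.

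**Proposition 2 (Bracketing by the two corrections).** Assume (1) with $b$ nondecreasing. For $Q\in\mathcal Q_{\rm mon}$, $Q_Z$-almost every $z$, and all $y$,
$$
Q^{\rm cov}(Y>y\mid z)\le Q(Y>y\mid z)\le Q^{\rm sm}(Y>y\mid z).
$$
Suppose that a data-dependent lower bound has miscoverage at most $\alpha_1$ under $Q^{\rm cov}$, and an upper bound has miscoverage at most $\alpha_2$ under $Q^{\rm sm}$. The interval between them has coverage at least $1-\alpha_1-\alpha_2$ throughout $\mathcal Q_{\rm mon}$.

*Proof.* Two nondecreasing functions of one real variable have nonnegative covariance. Applied to $b(Y)$ and $\mathbf 1_{Y>y}$ given $(Z,T)$, this gives the upper inequality through (2).

Both $\omega(T)=\mathbb E(b\mid T)$ and $\mathbb P(Y>y\mid T)$ are nondecreasing in $T$. Hence
$$
\mathbb E\{\omega(T)\mathbf 1_{Y>y}\mid Z\}=\mathbb E\{\omega(T)\,\mathbb P(Y>y\mid T)\mid Z\}\ge r(Z)\,P(Y>y\mid Z),
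$$
which is the lower inequality. The three targets share $Q_Z$. Conditioning on the data and adding the two tail bounds proves the last claim. ∎

When $r$ and $b$ are known, weighted conformal prediction (Tibshirani et al., 2019) with signed residuals supplies both bounds in finite samples. The upper bound may be infinite if $b$ is unbounded. With fitted weights or finite weighted quantiles, Choi's Corollary 1 bounds the additional error on each side. The models (4) attain both sides of the bracket.

Without monotonicity, the target can lie well outside this bracket. It can place substantial mass on the side opposite to the fitted correction.

**Proposition 3 (Large shifts).** In the Gaussian model, fix $0<\alpha<1$ and $\kappa>0$. As $\theta\to\infty$,
$$
L(\mathcal Q)\sim2(1-\alpha)\theta\sqrt v,\qquad L(\mathcal Q_{\rm mon})\sim(1-\alpha)\theta\sqrt v.
$$

The oracle length $L_0$, by comparison, does not depend on the shift.

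## 4 Numerical example

Choi's Section 2.4 takes $\lambda=\tau=1$ and a target sensor mean of $2$, so $\theta=\sqrt2$. At $\alpha=0.10$, the oracle interval is $-0.231\le R\le3.059$. Its smallest coverage among the Gaussian references (4) is $0.590$, attained at covariate shift.

Now take a signal that reveals $R$ except on
$$
H=(-\infty,-0.231)\cup[0.6,\,3.059],
$$
where it reports only membership of $H$. The two pieces have source probabilities $0.409$ and $0.273$, and $Q^{\rm sm}(R\in H)=0.792$. Coverage under $Q^S$ is
$$
1-0.05-0.792\times\frac{0.409}{0.682}\approx0.475.
$$
By Theorem 1, there are stable instruments, with an unbiased reference and an injective sensor, for which the nominal $90\%$ interval covers less than $48\%$ of outcomes. Marginal matching is nevertheless exact.

For monotone references, Proposition 2 gives the valid interval $-1.645\le R\le3.059$. Its standardized length is $4.70$, against $3.29$ for the oracle.

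## 5 Conclusion

With a noisy reference, injectivity and exact matching restrict the target without generally identifying it. For regular sources, the remaining ambiguity has an exact description, which determines the worst-case coverage of every prediction set. In the Gaussian location model it imposes a length cost that no amount of source or unlabeled data removes. Monotonicity gives a valid interval built from the two familiar corrections.

The constant in Theorem 3 is undetermined within a factor $2^{1/3}$ when $\theta<z_\alpha$. Our length upper bounds also treat $P$ and $Q_Z$ as known. A sharp joint analysis of reference error and estimation error remains open.

## References

Alabdulmohsin, I., et al. (2023). Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*.

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics* 199.

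Canay, I. A., Santos, A., and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.

Choi, S. (2026). Conformal prediction with stable measurement mechanisms. arXiv:2610.34204.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

Dworczak, P., and Kolotilin, A. (2019). The persuasion duality. arXiv:1910.11392.

Einbinder, B.-S., et al. (2024). Label noise robustness of conformal prediction. *Journal of Machine Learning Research* 25.

Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems*. Oslo.

Ghassami, A., Zhang, Y., Shpitser, I., and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Kamenica, E., and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101.

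Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Ogburn, E. L., and VanderWeele, T. J. (2013). Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. *Biometrika* 100.

Rahiminasab, Z., Soumi, R., Klami, A., and Kaski, S. (2026). Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158.

Rayo, L., and Segal, I. (2010). Optimal information disclosure. *Journal of Political Economy* 118.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Tsai, K., et al. (2024). Proxy methods for domain adaptation. *AISTATS*. arXiv:2403.07442.

## Appendix A Proofs

### A.1 Proof of Theorem 1(b) (compatible targets)

Choose increasing finite partitions that generate the signal space, and let $S_n$ be the cell containing $S$. Martingale convergence gives $Q^{S_n}\to Q^S$ in total variation and $e(S_n)\to e(S)$. We may therefore assume that $S$ takes finitely many values. Let $p_s(y,z)$ be the subdensity of $(Y,Z)$ on $\{S=s\}$, so that $\sum_sp_s=p$.

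*Approximation by products.* Fix $\delta\in(0,1)$, and choose $M$ with $P([-M,M]^{1+d})\ge1-\delta$. Partition $[-M,M]^d$ into cubes $I$ small enough for two properties to hold:

- $k(z'\mid y)\le(1+\delta)k(z\mid y)$ whenever $|y|\le M$ and $z,z'$ share a cube;
- averaging over these cubes in $z$ changes the restrictions of the $p_s$ to $[-M,M]^{1+d}$ by at most $\delta$ in total $L^1$ norm.

The first follows from positivity and uniform continuity, and the second from $L^1$ convergence of cell averages. Put
$$
a_{sI}(y)=(1-\delta)\mathbf 1_{|y|\le M}\,\frac1{|I|}\int_Ip_s(y,z')\,dz'.
$$
Then $\sum_sa_{sI}(y)\le(1-\delta^2)p(y,z)$ for $z\in I$.

Discard the functions with zero integral and index the rest by $j=(s,I)$. We make two arbitrarily small changes. First, replace $I$ by a slightly smaller concentric cube $I_j$, using different sizes for different $s$. The boundaries of the $I_j$ are then pairwise disjoint. Second, multiply $a_j$ by $e^{-\eta_j(y+M)}$, with small $\eta_j\ge0$ chosen to make the means
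$$
t_j=\frac{\int y\,a_j(y)\,dy}{\int a_j(y)\,dy}
$$
distinct. This is possible because each mean is strictly decreasing in $\eta_j$. With the modified functions, define
$$
\tilde p_s(y,z)=\sum_{j=(s,I)}a_j(y)\mathbf 1_{I_j}(z),\qquad p_0=p-\sum_s\tilde p_s.
$$
We can arrange that $\sum_s\|\tilde p_s-p_s\|_1\le4\delta$. Both changes decrease the products, so $p_0\ge\delta^2p$.

*The state.* Decompose $p$ into $p_0$ and the components $a_j(y)\mathbf 1_{I_j}(z)$. Set $T=t_j$ on component $j$ and $T=Y$ on component $0$. The distribution of $(Y,Z)$ is exactly $P$. Since $Y$ has a density, $T$ determines the component almost surely.

On component $j$ the density is a product, and on component $0$ the outcome is a function of $T$. Thus (i) holds and $\mathbb E(Y\mid T)=T$. Taking $\omega=\mathbb E(b\mid T)$ gives (iii).

*Injectivity.* Let $g(T)$ be integrable with $\mathbb E\{g(T)\mid Z\}=0$. Because $p_0\ge\delta^2p$, we have $g\in L^1(p_Y)$. For almost every $z$,
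$$
\int g(y)p_Y(y)k(z\mid y)\,dy+\sum_jc_j\mathbf 1_{I_j}(z)=0,\qquad c_j=\int\{g(t_j)-g(y)\}a_j(y)\,dy.
$$
The first term is continuous in $z$ by dominated convergence. Near a boundary point of $I_j$, the sum jumps by $c_j$, since all other indicators are locally constant. Hence every $c_j$ is zero.

Injectivity for $Y$ now gives $g=0$ almost everywhere under $p_Y$. The equation $c_j=0$ then gives $g(t_j)=0$. This proves (ii).

*Convergence.* With the convention $0/0=0$, the target density of this model and the density of $Q^S$ satisfy
$$
q(y,z)\ge\sum_s\tilde p_s(y,z)\frac{\int b\,\tilde p_s(\cdot,z)}{\int\tilde p_s(\cdot,z)},\qquad q^S(y,z)=\sum_sp_s(y,z)\frac{\int b\,p_s(\cdot,z)}{\int p_s(\cdot,z)}.
$$
Let $\delta\to0$ along a sequence for which $\tilde p_s\to p_s$ almost everywhere. Since $\tilde p_s\le p$, the integrals converge for almost every $z$. Thus $\liminf q\ge q^S$ almost everywhere, and dominated convergence gives
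$$
d_{\rm TV}(Q,Q^S)=\int(q^S-q)_+\to0.
$$

Finally,
$$
\mathbb E(Y-T)^2=\sum_s\int\min_t\int(y-t)^2\tilde p_s(y,z)\,dy\,dz.
$$
Each minimum is at most $\int y^2p(y,z)\,dy$, which is integrable in $z$. Evaluating at the minimizer for $p_s$ shows that its upper limit is at most the corresponding minimum for $p_s$. The reverse Fatou lemma gives $\limsup\mathbb E(Y-T)^2\le e(S)$. ∎

### A.2 Proof of Theorem 2 (worst-case coverage)

Let $f=\mathbf 1_{Y\in\mathcal C(Z)}$. By Theorem 1 and (2), it suffices to prove
$$
\sup_S\ \mathbb E\operatorname{Cov}(b,f\mid Z,S)=\Lambda(\mathcal C).
$$

*Upper bound.* Condition on $(Z,S)$, and use primes for an independent copy of $Y$. Put $\pi=\mathbb Ef$. The covariance vanishes if $\pi\in\{0,1\}$. Otherwise, (5) and Cauchy–Schwarz give
$$
\operatorname{Cov}(b,f)=\mathbb E\{(b-b')f(1-f')\}\le\mathbb E\left[\left(\frac{u^2}{1-\pi}+\frac{u'^2}{\pi}\right)f(1-f')\right]=\mathbb Eu^2.
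$$
Averaging over $(Z,S)$ proves the bound.

*Lower bound.* Let $b_n=\min(\lfloor nb\rfloor/n,n)$ and $d_n=b-b_n\ge0$, so that $\mathbb Ed_n\to0$. The type $(b_n,f)$ takes values in a finite set. For a distribution $\nu$ on this set, put $V(\nu)=\operatorname{Cov}_\nu(b_n,f)$.

The concave envelope of a continuous function on a simplex is the infimum of its affine majorants. Hence
$$
\sup_{\nu=\sum_s\lambda_s\nu_s}\ \sum_s\lambda_sV(\nu_s)=\inf\big\{\langle\zeta,\nu\rangle:\langle\zeta,\nu'\rangle\ge V(\nu')\text{ for all }\nu'\big\},\tag{7}
$$
where the supremum is over finite convex combinations. Each such combination is generated by a stochastic matrix from types to signal values.

For feasible $\zeta$, point masses show that $\zeta\ge0$. Now put mass $\pi$ on a covered type $i$ and mass $1-\pi$ on an uncovered type $j$. Feasibility gives
$$
\frac{\zeta_i}{1-\pi}+\frac{\zeta_j}{\pi}\ge b_{n,i}-b_{n,j}.
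$$
The infimum of the left side over $\pi\in(0,1)$ is $(\sqrt{\zeta_i}+\sqrt{\zeta_j})^2$. Thus $\sqrt\zeta$ satisfies (5) for $b_n$.

Apply (7) to the conditional type distribution at each $z$. By continuity, rational stochastic matrices and rational feasible vectors approach its two sides. Enumerate these pairs, and at each $z$ choose the first whose values differ by at most $1/n$. This choice is measurable. It gives a signal $S$ and a function $u_n$, feasible for $b_n$, with
$$
\mathbb Eu_n^2\le\mathbb E\operatorname{Cov}(b_n,f\mid Z,S)+1/n.
$$

The function $u=(u_n^2+d_n)^{1/2}$ is feasible for $b$. Indeed, for a covered and an uncovered outcome,
$$
(u+u')^2\ge(u_n+u_n')^2+d_n\ge b-b_n'\ge b-b'.
$$
Also $|\mathbb E\operatorname{Cov}(d_n,f\mid Z,S)|\le\mathbb Ed_n$. Therefore
$$
\Lambda\le\mathbb E\operatorname{Cov}(b,f\mid Z,S)+2\mathbb Ed_n+1/n,
$$
and letting $n\to\infty$ completes the proof. ∎

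*Comparison with (6).* The square root of the integrand in (6) is feasible, so $\Lambda\le\Gamma$. Conversely, a feasible $u$ satisfies $b-2u^2\le b'+2u'^2$ for covered and uncovered pairs. Let $t(z)$ be the conditional essential supremum of $(b-2u^2)_+f$ given $Z=z$. The integrand in (6) is then at most $2u^2$ almost surely, so $\Gamma\le2\Lambda$.

### A.3 Proof of Theorem 3 (minimax length)

We measure outcomes and lengths on the scale of $R$. Put
$$
l=\theta-z_\alpha,\quad \rho=\phi(l),\quad \phi_\alpha=\phi(z_\alpha),\quad s^2=\sigma^2/v,\quad M=\mathbb Er^3,\quad \xi=\min(1,z_\alpha/\theta).
$$
The stable-measurement density $g(x)=B(x)\phi(x)=\phi(x-\theta)$ satisfies $g(l)=\phi_\alpha$ and $g'(l)=z_\alpha\phi_\alpha$. Also $B'(l)=\theta\phi_\alpha/\rho$. Define $h_0$ and $D$ by
$$
s^2=\frac{\xi\rho Mh_0^3}{12},\qquad D=\frac{\xi\theta Mh_0^2}{8}.\tag{8}
$$
By (3), $\sqrt v\,D=A\sigma^{4/3}$.

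Let $G=\{z:r(z)\le h_0^{-1/2}\}$ and $h(z)=h_0r(z)\mathbf 1_G(z)$. All moments of $r$ are finite, so
$$
h\le h_0^{1/2},\qquad Q_Z(G^c)=o(h_0^2),\qquad \mathbb E_{Q_Z}h^2\sim Mh_0^2,\qquad \mathbb Eh^3\sim Mh_0^3.\tag{9}
$$

*A bound for all procedures.* Suppose that a target $Q$ has sensor marginal $Q_Z$ and conditional residual density $g_Q$. Put
$$
F(Q)=\mathbb E_{Q_Z}\int\{g_Q(x\mid Z)-\phi_\alpha\}_+\,dx.
$$
A procedure of expected length $\ell$ has coverage at most $\phi_\alpha\ell+F(Q)$. Since $F(Q^{\rm sm})=1-\alpha-2z_\alpha\phi_\alpha$,
$$
\mathbb E_Q\psi\le1-\alpha+\phi_\alpha(\ell-2z_\alpha)-\{F(Q^{\rm sm})-F(Q)\}.\tag{10}
$$

*Lower bound.* Fix $c\in(0,1)$ and let $W=[l-ch/2,\,l+ch/2]$. When $R\in W$, the signal reports a fixed symbol with probability $\xi$. In all other cases it reveals $R$. By (8) and (9),
$$
e(S)/v\sim\xi\rho c^3\,\mathbb Eh^3/12\sim c^3s^2.
$$
Thus $e(S)<\sigma^2$ for small $\sigma$. By Theorem 1(b), validity on $\mathcal Q_\sigma$ implies validity under $Q^S$.

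The conditional residual density under $Q^S$ is $g_S=g-\xi\mathbf 1_W\phi\,(B-\bar B)$, where
$$
\bar B=\frac{\int_WB\phi}{\int_W\phi}=B(l)+O(h^2).
$$
Uniformly for $l+x\in W$,
$$
g(l+x)=\phi_\alpha(1+z_\alpha x)+O(h^2),\qquad g_S(l+x)=\phi_\alpha\{1+(z_\alpha-\xi\theta)x\}+O(h^2).
$$
Both slopes are nonnegative, and the densities agree outside $W$. Integrating the positive parts gives
$$
F(Q^{\rm sm})-F(Q^S)=\mathbb E_{Q_Z}\{\phi_\alpha\xi\theta c^2h^2/8+O(h^3)\}\sim c^2\phi_\alpha D.
$$
By (10), validity requires $\ell-2z_\alpha\ge\{c^2+o(1)\}D$. Letting $c\uparrow1$ proves the lower bound. Taking $\ell=2z_\alpha$ in (10) gives the coverage gap stated after the theorem.

*Upper bound: a uniform estimate.* Let $f_0=\mathbf 1_{[l,\infty)}$. For $H>0$, let $f_H$ rise linearly from $0$ to $1$ on $[l-H/2,l+H/2]$ and be constant on either side. We use
$$
\psi=f(R)\,\mathbf 1\{R\le\theta+z_\alpha+t\},\qquad 0\le t\le1,
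$$
where $f$ is either $f_{h(Z)}$ or $f_0$. For small $\sigma$, this is a possibly randomized interval of expected length $2z_\alpha+t$.

Fix $z\in G$, and put $\delta=\sqrt h$ and $C_1=B'(\theta+z_\alpha+1)$. For $x>x'$,
$$
\{B(x)-B(x')\}\{\psi(x)-\psi(x')\}\le B'(l+2\delta)(x-x')\{f(x)-f(x')\}+C_1\frac{(x-x')^2}{\delta}.\tag{11}
$$
If $x$ exceeds the upper endpoint, the left side is nonpositive. Otherwise $\psi=f$ at both points. If $x-x'>\delta$, the left side is at most $C_1(x-x')$, so the last term suffices. If $x-x'\le\delta$ and $f(x)\ne f(x')$, then $x\le l+2\delta$, and convexity of $B$ shows that the first term suffices.

Now fix any model defining $\mathcal Q_\sigma$. Set
$$
V(Z)=\mathbb E\{\operatorname{Var}(R\mid T,Z)\mid Z\},\qquad J(f)=\mathbb E\big[\mathbf 1_G\,r\operatorname{Cov}\{R,f(R)\mid T,Z\}\big].
$$
Then $\mathbb EV\le s^2$. Apply (11) to two conditionally independent copies of $R$ given $(T,Z)$, and use (2) and (3). Since $r=h/h_0$ on $G$, the last term of (11) contributes at most
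$$
C_1\,\mathbb E(V\sqrt h)/h_0\le C_1s^2h_0^{-3/4}=o(h_0^2).
$$
Inputs outside $G$ contribute at most $Q_Z(G^c)=o(h_0^2)$. The covariances defining $J(f)$ are nonnegative. Hence, uniformly over models and $t$,
$$
\mathbb E_{Q^{\rm sm}}\psi-\mathbb E_Q\psi\le\{1+o(1)\}\frac{\theta\phi_\alpha}{\rho}J(f)+o(h_0^2).\tag{12}
$$

*The case $\theta\ge z_\alpha$.* Take $f=f_h$, which has Lipschitz constant $1/h$ on $G$. Then
$$
J(f_h)\le\mathbb E(\mathbf 1_G\,rV/h)\le s^2/h_0.
$$
By (8), the right side of (12) is at most $\{2/3+o(1)\}\phi_\alpha D$.

Replacing $f_0$ by $f_h$ also reduces coverage under $Q^{\rm sm}$, by
$$
\mathbb E_{Q_Z}\int(f_0-f_h)g\sim z_\alpha\phi_\alpha\,\mathbb E_{Q_Z}h^2/24\sim\phi_\alpha D/3.
$$
The last step uses $\xi\theta=z_\alpha$. The total loss is at most $\{1+o(1)\}\phi_\alpha D$. Extending the upper endpoint by a small $t$ gains $\{1+o(1)\}\phi_\alpha t$ under $Q^{\rm sm}$. Thus $t=\{1+o(1)\}D$ gives validity.

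*The case $\theta<z_\alpha$.* Here $\xi=1$. Take $f=f_0$, and write $f_0=f_H+(f_0-f_H)$ with $H=2^{2/3}h$. Uniformly on $G$,
$$
\mathbb E\{(f_0-f_H)^2(R)\mid Z\}\sim\rho H/12.
$$
Use the Lipschitz bound for $f_H$ and Cauchy–Schwarz for the remainder. This gives
$$
J(f_0)\le\frac{2^{-2/3}s^2}{h_0}+\{1+o(1)\}\,s\left(\frac{2^{2/3}\rho Mh_0}{12}\right)^{1/2}=\{2^{1/3}+o(1)\}\frac{\rho Mh_0^2}{8}.
$$
By (12), $t=\{2^{1/3}+o(1)\}D$ gives validity. Multiplying lengths by $\sqrt v$ completes the proof. ∎

### A.4 Proof of Proposition 1 (bounded sensor densities)

*Lower bound.* Choose compact intervals $I$ of readings and $J$ of outcomes, both of positive length. Require that, for every $z\in I$, the lower oracle endpoint lies in the interior of $J$ and the upper endpoint lies above $J$. For small $\epsilon$, we have $\epsilon\mathbf 1_J(y)\mathbf 1_I(z)\le p/2$.

Use this single product component in the construction of Appendix A.1. The same argument gives an unbiased noisy-reference model, with mean squared error $\epsilon|I||J|^3/12$. Its sensor densities are bounded by $\max(1/|I|,\,2\sup k)$. Its target $Q_\epsilon$ has density
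$$
q_\epsilon=bp-\epsilon(b-\bar b)\mathbf 1_{J\times I},\qquad \bar b=|J|^{-1}\int_Jb.
$$

The oracle endpoints form a null set. By dominated convergence, the right derivative of $F(Q_\epsilon)$ at zero is therefore minus the integral of $b-\bar b$ over the part of $J\times I$ covered by the oracle. At each $z\in I$, this part is a proper upper subinterval of $J$. Since $b$ is strictly increasing, the derivative is negative. Taking $\epsilon=12\sigma^2/(|I||J|^3)$ in (10) proves the lower bound.

*Upper bound.* Use $\psi$ from Appendix A.3 with $f=f_0$. Let $Y'$ be a conditionally independent replicate of $Y$ given $(T,Z)$, with residual $R'$. By (2), the coverage loss is at most
$$
Q_Z(r>\sigma^{-\eta})+C_1\sigma^{-\eta}\,\mathbb E\big[(R-R')\mathbf 1\{R'<l\le R\}\big].
$$
The first term is $O(\sigma^2)$, because $r$ has all moments. Given $(T,Y,Y')$, the indicator confines $Z$ to an interval of length at most a constant times $|Y-Y'|$, and $Z$ has density at most $K$. The expectation is thus at most a constant times $K\,\mathbb E(Y-Y')^2\le2K\sigma^2$. Extending the upper endpoint by $O(\sigma^{2-\eta})$ restores coverage. ∎

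### A.5 Proof of Proposition 3 (large shifts)

We again use standardized lengths. Put $c=\sqrt\theta$, with $\theta>1$.

*Unrestricted references.* Take a binary signal with
$$
\mathbb P(S=1\mid R,Z)=\min\{1,\phi(\theta-c)/\phi(R)\}.
$$
Every $R\ge\theta-c$ produces $S=1$, so this signal value has target probability at least $\Phi(c)$. Given $S=1$ and $Z$, the target residual density is proportional to $\min\{\phi(x),\phi(\theta-c)\}$. It is therefore bounded by $1/\{2(\theta-c)\}$. By Theorem 1(b), a valid procedure of expected length $\ell$ satisfies
$$
1-\alpha\le\Phi(-c)+\frac{\ell}{2(\theta-c)},
$$
which gives the lower bound.

For the upper bound, put $t=\theta+c$ and use the replicate residual $R'$. For every $Q\in\mathcal Q$, splitting according to whether $R'>t$ gives
$$
Q(|R|>t)=\mathbb E\{r(Z)B(R')\mathbf 1_{|R|>t}\}\le\Phi(-c)+2B(t)\Phi(-t)\le\Phi(-c)+\frac{2\phi(c)}{t}=:\epsilon_\theta.
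$$
Here $\epsilon_\theta\to0$. Report $[-t,t]$ with probability $(1-\alpha)/(1-\epsilon_\theta)$ and the empty set otherwise. This procedure is valid, and its expected length is $\{2(1-\alpha)+o(1)\}\theta$.

*Monotone references.* The models (4) are monotone. Averaging their residual densities uniformly over the parameter in $[0,1]$ gives a density bounded by $1/\theta$. Validity therefore requires $\ell\ge(1-\alpha)\theta$.

By Proposition 2, the interval $[-c,\theta+c]$ has miscoverage at most $2\Phi(-c)$ throughout $\mathcal Q_{\rm mon}$. Randomizing as above gives expected length $\{1-\alpha+o(1)\}\theta$. ∎
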